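# Design-Based Bounds for the Spillover Effects of Outcome-Guided Retargeting under Unrestricted Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimates of spillover effects are meant to guide decisions about whom to treat. We ask what one experiment on one network reveals about a new assignment that is chosen after seeing the data, when interference is unrestricted. First, under any design, every valid nonrandomized confidence set for the new outcomes contains a weighted Bonferroni set with at most eight times the error probability. Second, under independent assignment and with finitely many covariate and outcome values, all new assignments simultaneously satisfy one entropy inequality. When senders have disjoint audiences and the data are independent across senders, this inequality gives the exact identified set for every deterministic sender-level rule that depends on outcomes. The data restrict the outcomes of such a rule if and only if it lowers the entropy of treatment given covariates. Third, we bound the effect, including displacement, of withdrawing treatment from at most $b$ members of a list of $a$ treated senders. If conditional treatment probabilities are bounded away from one, a trimmed regression gives a lower bound at confidence $1-\gamma$ for all such lists at once. For small $\gamma$, its error has order $\log(1/\gamma)/b+\sqrt{\log(1/\gamma)/a}$. This order is optimal for Bernoulli designs with disjoint audiences and large $a$, up to half the expected number treated.

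## 1 Introduction

When a treatment given to one person changes the outcomes of others, a main reason to measure spillovers is to decide whom to treat. A program may keep subsidizing the farmers whose friends took up a new product, or recruit untreated farmers whose friends did not. Such decisions are made after the experiment and depend on its outcomes. The effect that matters is then the effect of an assignment that the data selected.

Fang and Forastiere (2025) develop estimators with targeting in mind. Following Hu et al. (2022) and Lee et al. (2023), they average the effects of a *sender's* treatment on the outcomes of *receivers*. They condition on sender covariates to find influential types. Their sender estimator regresses an aggregate of the receivers' outcomes on the sender's treatment. Its theory needs many independent clusters and, for conditional effects, restrictions on effect heterogeneity. They leave treatment rules to future work. This paper studies rules guided by the same aggregated outcomes, in a single network and with no assumption on interference.

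Two obstacles meet here. Under unrestricted interference the usual average effects cannot be estimated consistently (Basse and Airoldi, 2018; Sävje et al., 2021), and recent minimax theory works within an interference model (Kandiros et al., 2026). Selection on outcomes adds a bias that sample splitting does not remove, since every outcome may depend on every treatment.

The closest earlier work is that of Rosenbaum (2007) and Choi (2021). They compare the observed outcomes with one counterfactual fixed in advance, typically the one in which nobody is treated. Its outcomes are constants, hence independent of the realized assignment, and this gives intervals for relative effects. Choi (2017) adds monotonicity, and Choi (2024) bounds the number of units affected by treatment. The independence argument fails once the counterfactual is selected from the outcomes. Without interference, trimming bounds the mean effect in a selected group (Horowitz and Manski, 1995; Lee, 2009), and Duan et al. (2021) select individuals with positive effects. Yanagi (2026) studies selective randomization inference in saturation designs. We know of no published characterization of what can be learned about an outcome-selected assignment under unrestricted interference.

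Our contribution is threefold. First, for any design and network, we describe all valid nonrandomized confidence sets for the outcomes of a selected assignment. Up to a factor of eight in the error probability, they are weighted Bonferroni combinations of randomization tests (Theorem 1).

Second, we find the identified set. Let $X$ be a sender's covariate, $Z$ and $Z'$ its old and new treatments, and $U'$ the aggregated outcome of its receivers under the new assignment. Under independent assignment and with finitely many covariate and outcome values, their empirical distribution satisfies

$$I(Z;U'\mid Z',X)\le H(Z'\mid Z,X) \tag{1}$$

up to an error of order $(\log N)/N$, where $N$ is the number of senders. This holds for all $2^N$ new assignments at once (Theorem 2). With disjoint audiences and independent data, (1) is the only restriction for a deterministic sender-level rule that depends on outcomes (Theorem 3).

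Third, we show that much more can be learned if treatment may be withdrawn from small parts of a selected list. The trimming bound from the setting without interference then survives, once displacement is counted, provided that conditional treatment probabilities are bounded away from one (Theorem 4). For Bernoulli designs with disjoint audiences, we show that the bound is sharp and find how small the parts can be (Theorem 5).

Several tools come from other fields. Inequality (1) has the form of the information constraint of Gossner et al. (2006), and Russo and Zou (2020) bound selection bias by information in a related spirit. Theorem 1 uses the greedy argument of Fisher et al. (1978). Theorem 4 counts sets by adding a random set, as in Alweiss et al. (2021) and Park and Pham (2024). When treatment has no effect, its statistic reduces to an exponential martingale like those of Katsevich and Ramdas (2020). Theorem 5 uses the exponential-race coupling of Angel and Spinka (2019) and Li and Anantharam (2021).

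Section 2 gives the setup and Section 3 the estimands. Section 4 treats the full effect of a new assignment, and Section 5 treats coalition effects. Section 6 compares the two numerically, and Section 7 concludes. Proofs are in the appendices.

## 2 Setup

There are $N$ senders eligible for treatment and a finite set of receivers, who may be the same people. Sender $j$ has a fixed covariate $X_j$ in a finite set $\mathcal X$. We identify an assignment $\mathbf z\in\{0,1\}^N$ with the set of senders it treats. The realized assignment is $\mathbf Z$, and $T=\{j:Z_j=1\}$.

Receiver $i$ has potential outcomes $Y_i(\mathbf z)\in[0,1]$. A *schedule* is an arbitrary map $\mathbf z\mapsto\mathbf Y(\mathbf z)$. The schedule is fixed, and the data are $(\mathbf Z,\mathbf Y(\mathbf Z))$.

As in the sender formulation of Fang and Forastiere (2025), fix weights $S_{i\mid j}\ge0$ with $\sum_iS_{i\mid j}=1$, and define the aggregated outcome

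$$U_j(\mathbf z)=\sum_i S_{i\mid j}Y_i(\mathbf z)\in[0,1].$$

The *audience* of $j$ is the set of receivers with $S_{i\mid j}>0$, for example the friends of $j$. The weights need not describe how interference travels. Each result states which of the following assumptions it uses.

**Assumption 1 (Independent assignment).** The $Z_j$ are independent, with $\mathbb P(Z_j=1)=p(X_j)\in(0,1)$.

**Assumption 2 (Bounded conditional treatment probability).** For a known $p\in(0,1)$ and every $j$, we have $\mathbb P(Z_j=1\mid\mathbf Z_{-j})\le p$. We write $\kappa=p/(1-p)$.

**Assumption 3 (Finite outcome scale).** All $U_j(\mathbf z)$ lie in a fixed finite set $\mathcal U\subset[0,1]$ with $|\mathcal U|\ge2$.

**Assumption 4 (Disjoint audiences).** No receiver belongs to two audiences.

Assumption 2 permits dependent assignments and an otherwise unknown mechanism. Assumption 3 holds for binary outcomes and equally weighted audiences of bounded size.

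Assumption 4 does not limit interference, and it is used only for converse results. It ensures that every map $\mathbf z\mapsto\mathbf U(\mathbf z)$ comes from a schedule: give each member of the audience of $j$ the outcome $U_j(\mathbf z)$, and give other receivers the outcome zero. In converse results we draw such a schedule at random, independently of $\mathbf Z$. A guarantee that holds for every fixed schedule also holds for a random one.

## 3 Estimands

We call a new assignment $\mathbf z'$ a *retargeting*. It may depend on the data.

**Definition 1 (Profile of a retargeting).** The profile $\hat\nu_{\mathbf z'}$ is the empirical distribution, over senders $j$, of

$$\big(X_j,\;Z_j,\;U_j(\mathbf Z),\;z'_j,\;U_j(\mathbf z')\big).$$

We denote its coordinates by $(X,Z,U,Z',U')$. Only $U'$ is unobserved.

The profile determines the average and conditional effects of the retargeting. For instance, the mean of $U-U'$ given $Z=1$, $Z'=0$ and $X=x$ is the loss to the audiences of the type-$x$ senders whose treatment is withdrawn. Like attributable effects, these estimands depend on the realized assignment.

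**Example 1 (Covariate targeting).** Estimate the conditional spillover effect at each $x$. Treat all senders of the best types, and leave the others as they were.

**Example 2 (Sender-level rules).** Set $z'_j=g(X_j,Z_j,U_j(\mathbf Z))$ for a fixed function $g$. One such rule withdraws treatment from the apparent key players, those with $U_j(\mathbf Z)$ above a cutoff. Its effect measures how much they mattered.

Our second estimand allows partial withdrawal. A *list* is a set $A\subseteq T$ of size $a\ge\kappa$, and we put $M=\lfloor a/\kappa\rfloor$. A *coalition family* on $A$ is a collection $\mathcal B$ of subsets of $A$ that contains all singletons and is closed under taking subsets. For $B\subseteq T$, let $Q_m(B)$ be the $m$th largest of the values $U_k(T\setminus B)$ with $k\notin T$. Set $Q_m(B)=0$ if fewer than $m$ senders are untreated.

**Definition 2 (Coalition effect).** The gain and the displacement of $\mathcal B$ are

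$$\theta(\mathcal B)=\frac1a\sum_{j\in A}\ \max_{B\in\mathcal B:\,j\in B}\{U_j(T)-U_j(T\setminus B)\},\qquad d(\mathcal B)=\frac1M\sum_{m=1}^M\ \max_{B\in\mathcal B}\{Q_m(B)-Q_m(\emptyset)\}.$$

The coalition effect is $\Theta(\mathcal B)=\theta(\mathcal B)+d(\mathcal B)$.

The gain averages the largest loss to each member's audience when that member's treatment is withdrawn along with a permitted coalition. The displacement measures how much such withdrawals could improve the best untreated audiences. A comparison of treated and untreated senders cannot separate the two. If members lie in each other's audiences, the gain includes their direct effects, unless $\mathcal B$ excludes such pairs.

**Example 3 (Small coalitions).** Let $\mathcal B$ consist of all subsets of size at most $b$, and write $\Theta_b(A)$ for its coalition effect. It involves only assignments that differ from $\mathbf Z$ in at most $b$ places.

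**Example 4 (Monotone interference).** Suppose that every $U_j$ is nondecreasing in every treatment, and let $\mathcal B$ contain all subsets of $A$. The displacement is zero, and the gain is the effect of withdrawing the whole list.

**Example 5 (Partial interference).** Suppose that $U_j$ depends only on treatments in the cluster of $j$, and let coalitions have at most one member per cluster. The gain is then the average of $U_j(T)-U_j(T\setminus\{j\})$ over $A$. Under a Bernoulli design, the expectation of this difference given $j\in T$ is the weighted sum of the pairwise spillover effects of $j$ in Fang and Forastiere (2025), evaluated at the design.

## 4 Inference for the effect of a retargeting

### 4.1 The class of valid confidence sets

In this subsection the design is arbitrary, and outcome vectors lie in an arbitrary set $\mathcal Y$. A *procedure* maps the data $(\mathbf z,\mathbf y)$ to a retargeting $\hat{\mathbf z}(\mathbf z,\mathbf y)\ne\mathbf z$ and a set $C(\mathbf z,\mathbf y)\subseteq\mathcal Y$. It has level $\gamma$ if, for every schedule, $C$ contains $\mathbf Y(\hat{\mathbf z})$ with probability at least $1-\gamma$.

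**Definition 3 (Bonferroni system).** A Bonferroni system of level $\gamma$ consists of a set $E$ of assignments and, for each pair $(\mathbf z',\mathbf y')$, a set $R(\mathbf z',\mathbf y')$ of assignments, such that

$$\mathbb P(\mathbf Z\in E)+\sum_{\mathbf z'}\max_{\mathbf y'}\mathbb P\{\mathbf Z\in R(\mathbf z',\mathbf y')\}\le\gamma .$$

Its confidence set for $\mathbf Y(\mathbf z')$ is $C_{\mathbf z'}(\mathbf Z)=\{\mathbf y':\mathbf Z\notin E\cup R(\mathbf z',\mathbf y')\}$.

Each $R(\mathbf z',\mathbf y')$ is the rejection region of a randomization test of $\mathbf Y(\mathbf z')=\mathbf y'$. By the union bound, the sets $C_{\mathbf z'}(\mathbf Z)$ cover all the $\mathbf Y(\mathbf z')$ simultaneously with probability at least $1-\gamma$.

**Theorem 1 (Complete class).** For every procedure of level $\gamma$, there is a Bonferroni system of level $8\gamma$ such that $C_{\hat{\mathbf z}(\mathbf z,\mathbf y)}(\mathbf z)\subseteq C(\mathbf z,\mathbf y)$ for all $\mathbf z$ and $\mathbf y$.

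The proof is in Appendix A.1. Tailoring inference to a deterministic selection rule thus gains at most a constant factor over simultaneous inference. Moreover, the sets $C_{\mathbf z'}(\mathbf Z)$ do not use the observed outcomes. Up to that factor, the outcomes serve only to choose which counterfactual to examine.

### 4.2 The identified set

We write $H$ for conditional entropy and $I$ for conditional mutual information, with natural logarithms.

**Theorem 2 (Entropy inequality).** Suppose Assumptions 1 and 3 hold. For every schedule, with probability at least $1-\gamma$, the profiles of all $\mathbf z'\in\{0,1\}^N$ satisfy

$$I(Z;U'\mid Z',X)\le H(Z'\mid Z,X)+\frac{4|\mathcal X||\mathcal U|\log(N+1)+\log(1/\gamma)}{N}. \tag{2}$$

The proof is in Appendix A.2. The left side measures how strongly the new outcomes still reflect the old treatments. The entropy on the right measures how much sender-specific choice went into the retargeting. In Example 1 that entropy is zero, so choosing types from the data costs only the last term of (2).

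For the converse, fix a distribution $\nu_0$ of $(X,Z,U)$ with $\nu_0(x)>0$ and $\nu_0(Z=1\mid x)=p(x)$ for all $x$. Let $\mathbb P_0$ be the data distribution under which the pairs $(Z_j,U_j(\mathbf Z))$ are independent with distributions $\nu_0(\cdot\mid X_j)$. For a sender-level rule $g$, let $\mathcal I$ be the set of distributions of $(X,Z,U,Z',U')$ that extend $\nu_0$, have $Z'=g(X,Z,U)$, and satisfy (1).

**Theorem 3 (Sharpness of the entropy inequality).** Suppose Assumptions 1, 3 and 4 hold, and the empirical distribution of the covariates converges to that of $X$ under $\nu_0$. Suppose the rule depends on outcomes, in the sense that $H(Z'\mid Z,X)>0$. Then for every $\nu\in\mathcal I$ there is a sequence of random schedules such that:

1. the data distribution is within $1/N$ of $\mathbb P_0$ in total variation;
2. the profile of the retargeting selected by $g$ converges in probability to $\nu$.

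**Corollary 1.** In the setting of Theorem 3, the following hold.

(a) The set $\mathcal I$ places no restriction on the distribution of $U'$ given $(X,Z,U)$ if and only if
$$H(Z'\mid X)\ge H(Z\mid X).$$

(b) Fix a function $f$ of the five coordinates, and let $L=\min_{\nu\in\mathcal I}\mathbb E_\nu f$. Let $\hat L$ be the minimum of $\mathbb E_\nu f$ over distributions that satisfy (2) and agree with the profile on the four observed coordinates. Then $\hat L$ is a $1-\gamma$ lower confidence bound for the mean of $f$ under the profile, and $\hat L\ge L-o_p(1)$ under $\mathbb P_0$. For every $\epsilon>0$, any bound with this coverage for all schedules exceeds $L+\epsilon$ with $\mathbb P_0$-probability at most $\gamma+o(1)$.

The proofs are in Appendix A.2. Mutual information is convex in the conditional distribution of $U'$, so $\hat L$ solves a convex program whose size does not depend on $N$.

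**Remark 1.** Without covariates and with $p\le1/2$, part (a) says that nothing can be learned about an outcome-dependent rule whose treated fraction lies in $[p,1-p]$. This includes all such rules that keep the budget fixed. With covariates, a rule can keep the budget and still lower the entropy by concentrating treatment on some types. This is a model-free reason to target on covariates.

**Remark 2.** A constant $U'$ always satisfies (1), so the overall level of the new outcomes is not identified. The inequality restricts differences between senders with the same covariate and new treatment but different old treatments. It therefore bounds relative effects, and unsigned changes such as the mean of $|U-U'|$.

## 5 Inference for coalition effects

Theorems 1 and 3 concern one counterfactual assignment. A coalition effect involves many, and the constraints that they impose together are stronger.

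### 5.1 The trimmed sender estimator

**Definition 4 (Trimmed sender estimator).** For a list $A$, let

$$\hat\theta(A)=\frac1a\sum_{j\in A}U_j(T)-\frac1M\sum_{m=1}^MQ_m(\emptyset).$$

If at least $M$ senders are untreated, this is the slope in the sender regression restricted to the list and the $M$ untreated senders with the best outcomes.

For $s>0$, keep each member of $A$ independently with probability $1-e^{-s}$. Let $\rho_s(\mathcal B)$ be the probability that the resulting set belongs to $\mathcal B$.

**Theorem 4 (Simultaneous bounds for all lists).** Suppose Assumption 2 holds, and fix $s>0$. For every schedule, with probability at least $1-\gamma$, all lists $A$ and all coalition families $\mathcal B$ on $A$ satisfy

$$\Theta(\mathcal B)\ \ge\ \hat\theta(A)-\frac{s}{1-p}-\frac1{s|A|}\log\Big(1+\frac1{\gamma\rho_s(\mathcal B)}\Big).$$

There is no penalty for the number of lists or families. The family may even depend on the unknown schedule. It can exclude coalitions whose members interact, as long as a thinned list has a fair chance of being permitted.

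**Corollary 2.** Suppose Assumption 2 holds. Fix integers $a\ge\kappa$ and $b\ge1$, and let $\ell=\log(1+2/\gamma)$. Each of the following holds with probability at least $1-\gamma$, simultaneously for all lists of size $a$.

(a) Under unrestricted interference,
$$\Theta_b(A)\ge\hat\theta(A)-\frac{2\ell}{b}-2\sqrt{\frac{\ell}{(1-p)a}}.$$

(b) Under the monotone interference of Example 4,
$$\frac1a\sum_{j\in A}\{U_j(T)-U_j(T\setminus A)\}\ge\hat\theta(A)-2\sqrt{\frac{\ell}{(1-p)a}}.$$

(c) Under the partial interference of Example 5, with at most $n$ senders per cluster,
$$\frac1a\sum_{j\in A}\{U_j(T)-U_j(T\setminus\{j\})\}\ge\hat\theta(A)-\frac7{1-p}\sqrt{\frac{n\ell}{a}}.$$

The proofs are in Appendix B.1.

**Remark 3.** Under a Bernoulli design, $\hat\theta(T)$ is within $O_p(N^{-1/2})$ of the untrimmed sender estimator. Take $s=N^{-1/2}$ in Theorem 4. Up to $O_p(N^{-1/2})$, that estimator is then a lower bound on $\Theta_b(T)$ with $b=\lceil2\sqrt N\rceil$. The counterfactuals involved change about $\sqrt N$ treatments, whereas the one used by Rosenbaum (2007) changes all $|T|$.

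**Remark 4.** Under a Bernoulli design, exchanging the treatment labels and replacing $U$ by $1-U$ gives the same results for extending treatment. Suppose interference is monotone and $1\le\lfloor\kappa a\rfloor\le|T|$. Then treating any $a$ untreated senders raises their mean aggregated outcome to at least the mean of the $\lfloor\kappa a\rfloor$ smallest treated values, less $2\sqrt{\ell/(pa)}$. This holds with confidence $1-\gamma$, however the senders are chosen.

### 5.2 Optimality

Let $A^*$ be the $a$ treated senders with the largest aggregated outcomes, with ties broken by index. It is defined when $|T|\ge a$. Consider methods, possibly randomized, that either abstain or report a list $\hat A$ and a number $\hat L$. Call such a method *valid* if it reports $\hat L>\Theta_b(\hat A)$ with probability at most $\gamma$ for every schedule.

**Theorem 5 (Sharpness of the coalition bound).** Suppose that senders are treated independently with probability $p$, Assumption 4 holds, and $\kappa\le a\le pN/2$. Put

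$$e_a=\frac{2+4\sqrt\kappa}{\sqrt a},\qquad\delta=\min\Big\{1,\ \max\Big(\frac{\log(1/\gamma)}{2b},\sqrt{\frac{\log(1/\gamma)}{a}}\Big)\Big\}.$$

Then $\mathbb P(|T|<a)\le2/a$, and the following hold.

(a) Let $F_0$ and $F_1$ be distributions on $[0,1]$, with $F_1$ continuous. There is a random schedule in which $U_j(\mathbf z)$ depends only on $z_j$, has distribution $F_{z_j}$, and is independent across senders, such that
$$\mathbb E\big[\,|\hat\theta(A^*)-\Theta_b(A^*)|\,\mathbf 1\{|T|\ge a\}\big]\le e_a .$$

(b) There is a data distribution under which $\mathbb E\big[\,|\hat\theta(A^*)-\delta/4|\,\mathbf 1\{|T|\ge a\}\big]\le e_a$, but every valid method reports $\hat L>0$ with probability at most $\gamma^{1/3}$.

(c) There are $\gamma_0>0$ and $a_0$, depending only on $p$, with the following property. If $\gamma\le\gamma_0$ and $a\ge a_0$, no valid method reports $\hat L\ge\hat\theta(A^*)-\delta/8$ whenever $|T|\ge a$.

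The proof is in Appendix B.2. Part (a) shows that the estimator could not be improved to first order even if each audience responded only to its own sender. Parts (b) and (c) show that both error terms in Corollary 2(a) are needed.

The two terms balance at $b\asymp\sqrt{a\log(1/\gamma)}$. With coalitions this large, unrestricted interference does not change the order of the error. With bounded coalitions, no sample size removes the error.

## 6 Numerical illustration

The following numbers are population calculations. Take binary aggregated outcomes, no covariates and $p=0.2$. Suppose the success rate is $0.5$ for treated senders and $0.1$ for untreated senders. Consider withdrawing treatment from all successful treated senders.

Let $x$ and $y$ be the counterfactual success rates of the listed and the untreated senders, and let $h$ be the binary entropy. Inequality (1) becomes

$$0.9\,h\Big(\frac{x+8y}{9}\Big)-0.1\,h(x)-0.8\,h(y)\le0.2\log2 .$$

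If $y\le0.1$, this gives $x\le0.89$ after rounding. The list is then responsible for about $0.11$ or more of its audiences' success rate, and Theorem 3 shows that no more can be claimed. With $p=0.7$ and the same success rates, the new treated fraction is $0.35$. Corollary 1(a) then says that nothing can be learned.

The trimmed estimator converges to $0.8$ in both designs. Suppose that $p=0.2$ and that a list of size $2000$ has $\hat\theta(A)=0.8$. At 95% confidence, Corollary 2 gives $\Theta_{100}(A)\ge0.62$ with no assumption on interference. Under monotonicity, it bounds the effect of withdrawing the whole list below by $0.70$.

## 7 Conclusion and discussion

One experiment can support statements about a retargeting chosen from its own outcomes, even under unrestricted interference. In the settings of our converse results, the entropy inequality describes exactly what can be said about full implementation. The trimming bound describes what can be said about partial withdrawal, and it extends to full withdrawal under monotonicity.

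The results have three limits. First, the estimands refer to the studied population and its fixed potential outcomes, so using them for a later intervention requires those outcomes to be stable. Second, Theorems 3 and 5 assume disjoint audiences. With overlapping audiences the bounds remain valid but may be conservative. Third, Theorems 1 and 3 concern deterministic selection. Theorem 2 also covers randomized selection, but we have not determined the identified set in that case.

## A Proofs for the effect of a retargeting

### A.1 The complete class

*Proof of Theorem 1.* Define

$$F(\mathbf z',\mathbf y')=\{\mathbf z:\ \text{there is }\mathbf y\text{ with }\hat{\mathbf z}(\mathbf z,\mathbf y)=\mathbf z'\text{ and }\mathbf y'\notin C(\mathbf z,\mathbf y)\}.$$

Enumerate the assignments as $\mathbf z'_1,\dots,\mathbf z'_{2^N}$, and let $E_0=\emptyset$. At step $t$, choose $\mathbf y'_t$ to maximize the design probability of $F(\mathbf z'_t,\mathbf y')\setminus E_{t-1}$. A maximizer exists because there are finitely many sets of assignments. Put $E_t=E_{t-1}\cup F(\mathbf z'_t,\mathbf y'_t)$.

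Let $E=E_{2^N}$ and $R(\mathbf z',\mathbf y')=F(\mathbf z',\mathbf y')\setminus E$. If $\mathbf y'\notin C(\mathbf z,\mathbf y)$, then $\mathbf z\in E\cup R(\hat{\mathbf z}(\mathbf z,\mathbf y),\mathbf y')$. This is the required inclusion. By the greedy choice,

$$\sum_t\max_{\mathbf y'}\mathbb P\{R(\mathbf z'_t,\mathbf y')\}\le\sum_t\mathbb P(E_t\setminus E_{t-1})=\mathbb P(E).$$

The system therefore has level $2\mathbb P(E)$, and it remains to show that $\mathbb P(E)\le4\gamma$.

For each $\mathbf z\in E$, fix $t(\mathbf z)$ and $\mathbf y(\mathbf z)$ such that $\hat{\mathbf z}(\mathbf z,\mathbf y(\mathbf z))=\mathbf z'_{t(\mathbf z)}$ and $\mathbf y'_{t(\mathbf z)}\notin C(\mathbf z,\mathbf y(\mathbf z))$. Toss an independent fair coin for every assignment. If the coin of $\mathbf z'_t$ shows heads, set $\mathbf Y(\mathbf z'_t)=\mathbf y'_t$. If the coin of $\mathbf z\in E$ shows tails, set $\mathbf Y(\mathbf z)=\mathbf y(\mathbf z)$. Complete the schedule arbitrarily.

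The procedure errs at $\mathbf z\in E$ whenever $\mathbf z$ shows tails and $\mathbf z'_{t(\mathbf z)}$ shows heads. These two assignments differ, so this has probability $1/4$. Hence some schedule has error probability at least $\mathbb P(E)/4$. ∎

### A.2 The identified set

The *type* of a sequence is its empirical distribution. We use three standard facts (Csiszár and Körner, 2011, Chapter 2). Let $\mathbf v\in\mathcal V^N$, and let $\mu$ be a type on $\mathcal V\times\mathcal W$ whose first marginal is the type of $\mathbf v$. Let $\mathcal T$ be the set of $\mathbf w$ such that $(\mathbf v,\mathbf w)$ has type $\mu$.

- **(T1)** There are at most $(N+1)^c$ types on a set with $c$ elements.
- **(T2)** $(N+1)^{-|\mathcal V||\mathcal W|}e^{NH_\mu(W\mid V)}\le|\mathcal T|\le e^{NH_\mu(W\mid V)}$.
- **(T3)** If the $w_j$ are drawn independently from $q(\cdot\mid v_j)$, each element of $\mathcal T$ has probability $e^{-N\{H_\mu(W\mid V)+D\}}$, where $D=\mathbb E_\mu\log\{\mu(W\mid V)/q(W\mid V)\}\ge0$.

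The chain rule also gives

$$I(Z;U'\mid Z',X)-H(Z'\mid Z,X)=H(Z\mid X)-H(Z'\mid X)-H(Z\mid X,Z',U'). \tag{3}$$

*Proof of Theorem 2.* Fix a type $\mu$ of $(X,Z,Z',U')$. By (T2), at most $e^{NH_\mu(Z'\mid X)}$ assignments $\mathbf z'$ are compatible with $\mu$. For each of them, the vector $\mathbf U(\mathbf z')$ is nonrandom. Hence at most $e^{NH_\mu(Z\mid X,Z',U')}$ values of $\mathbf Z$ give $(\mathbf X,\mathbf Z,\mathbf z',\mathbf U(\mathbf z'))$ the type $\mu$. By (T3), each such value has probability at most $e^{-NH_\mu(Z\mid X)}$.

By (3), the probability that some $\mathbf z'$ has type $\mu$ is thus at most

$$\exp\big[-N\{I_\mu(Z;U'\mid Z',X)-H_\mu(Z'\mid Z,X)\}\big].$$

Sum over the types that violate (2), and apply (T1). ∎

*Proof of Theorem 3.* Suppose first that $\nu$ satisfies (1) strictly.

*Step 1: the schedule.* Mark each assignment as *reserved*, independently with probability $1/N$. For each $\mathbf z'$, draw a vector $\mathbf V(\mathbf z')$ with independent coordinates distributed as $\nu(U'\in\cdot\mid X=X_j,Z'=z'_j)$. Where this conditional distribution is undefined, use the uniform one. Set $\mathbf U(\mathbf z')=\mathbf V(\mathbf z')$ for reserved $\mathbf z'$.

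For each $\mathbf z$, independently draw an auxiliary vector $\mathbf W$ with independent coordinates distributed as $\nu_0(U\in\cdot\mid X_j,z_j)$. Let $t$ be the type of $(\mathbf X,\mathbf z,\mathbf W)$. Let $\mathcal C$ be the set of all $\mathbf u$ such that $(\mathbf X,\mathbf z,\mathbf u)$ has type $t$.

Extend $t$ to a type $\nu_t$ of all five coordinates as follows. Set $Z'=g(X,Z,U)$. Split the count in each cell $(x,z,u)$ among the values in the support of $\nu(U'\in\cdot\mid x,z,u)$, in proportion to their probabilities and with rounding errors of at most one. Then $\nu_t$ is supported within the support of $\nu$. Also, $\nu_t\to\nu$ as $N\to\infty$ and $t\to\nu_0$.

Call $\mathbf u\in\mathcal C$ *good* if $\mathbf z'=(g(X_j,z_j,u_j))_j$ is reserved and $(\mathbf X,\mathbf z,\mathbf u,\mathbf z',\mathbf V(\mathbf z'))$ has type $\nu_t$. For unreserved $\mathbf z$, choose $\mathbf U(\mathbf z)$ uniformly among the good vectors. If there are none, choose it uniformly from $\mathcal C$.

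*Step 2: the data distribution.* Condition on $t$ and on $\mathbf z$ being unreserved. The construction is invariant under permutations of the senders that preserve $\mathbf X$ and $\mathbf z$. These permutations act transitively on $\mathcal C$, so $\mathbf U(\mathbf z)$ is uniform on $\mathcal C$. The same is true of $\mathbf W$ given $t$.

Given that $\mathbf Z$ is unreserved, the data therefore have distribution exactly $\mathbb P_0$. This event has probability $1-1/N$, which proves the first claim.

*Step 3: a good vector exists.* At $\mathbf z=\mathbf Z$, the type $t$ converges in probability to $\nu_0$. Condition on $\mathbf z$, on $t$, and on $\mathbf z$ being unreserved. Below, $o(1)$ denotes terms that vanish as $N\to\infty$ and $t\to\nu_0$.

Let $\mathcal D$ be the set of $\mathbf z'$ for which the type of $(\mathbf X,\mathbf z,\mathbf z')$ agrees with $\nu_t$. By (T2),

$$|\mathcal D|=e^{N\{H_\nu(Z'\mid Z,X)+o(1)\}}.$$

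Since this entropy is positive, $\mathbf z\notin\mathcal D$ when $t$ is close to $\nu_0$ and $N$ is large.

For $\mathbf z'\in\mathcal D$, let $G_{\mathbf z'}$ be the event that $\mathbf z'$ is reserved and the type of $(\mathbf X,\mathbf z,\mathbf z',\mathbf V(\mathbf z'))$ agrees with $\nu_t$. These events are independent. By (T2) and (T3), each has probability

$$\exp\Big[-N\Big\{\mathbb E_{\nu_t}\log\frac{\nu_t(U'\mid X,Z,Z')}{\nu(U'\mid X,Z')}+o(1)\Big\}\Big]=e^{-N\{I_\nu(Z;U'\mid Z',X)+o(1)\}}.$$

The equality uses the support condition from Step 1. Because (1) is strict, the sum of these probabilities tends to infinity. Hence one of the events occurs with probability tending to one.

If $G_{\mathbf z'}$ occurs, fill each cell $(x,z,z',u')$ with values of $u$ in the numbers prescribed by $\nu_t$. The resulting $\mathbf u$ lies in $\mathcal C$ and is mapped to $\mathbf z'$ by the rule, so it is good. Whenever a good vector exists, the profile of the selected retargeting equals $\nu_t$. This proves the second claim.

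*Step 4: equality in (1).* Replace the conditional distribution of $U'$ by

$$(1-\epsilon)\,\nu(\cdot\mid X,Z,U)+\epsilon\,\nu(\cdot\mid X,Z').$$

By convexity, the mutual information is at most $1-\epsilon$ times its former value. Since $H(Z'\mid Z,X)>0$, inequality (1) becomes strict. Apply Steps 1–3, and let $\epsilon\to0$ slowly enough with $N$. ∎

*Proof of Corollary 1.* (a) By (3), inequality (1) is equivalent to

$$H(Z\mid X,Z',U')\ge H(Z\mid X)-H(Z'\mid X).$$

If the right side is nonpositive, this always holds. Otherwise it fails when $U'$ is a one-to-one function of $Z$.

(b) Coverage follows from Theorem 2. Under $\mathbb P_0$, the observed empirical distribution converges in probability to $\nu_0$. Along any sequence on which it converges, every limit point of the minimizers defining $\hat L$ lies in $\mathcal I$, by continuity of entropy. Compactness then gives $\hat L\ge L-o_p(1)$.

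For the last claim, apply Theorem 3 to a distribution in $\mathcal I$ that attains $L$. Under the resulting schedules the estimand converges in probability to $L$. Any bound with the stated coverage therefore exceeds $L+\epsilon$ with probability at most $\gamma+o(1)$. Passing to $\mathbb P_0$ changes this probability by at most $1/N$. ∎

## B Proofs for coalition effects

### B.1 The simultaneous bound

**Lemma 1.** Suppose Assumption 2 holds. For each set $D$ of senders, let $\mu_D$ be a probability distribution on the subsets of the complement of $D$. Then

$$\mathbb E\sum_{B\subseteq T}\kappa^{-|B|}\mu_{T\setminus B}(B)\le1 .$$

*Proof.* Assumption 2 gives $\mathbb P(T=D\cup\{j\})\le\kappa\,\mathbb P(T=D)$ for $j\notin D$. Iterating this inequality, the expectation equals

$$\sum_D\ \sum_{B\cap D=\emptyset}\mathbb P(T=D\cup B)\,\kappa^{-|B|}\mu_D(B)\le\sum_D\mathbb P(T=D)=1 .\qquad∎$$

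*Proof of Theorem 4.* For $\lambda\in[0,1)$ and $B\subseteq T$, let $n_\lambda(B)$ be the number of $k\notin T$ with $U_k(T\setminus B)>\lambda$. Given $A$ and $\mathcal B$, put

$$\underline U_j=\min_{B\in\mathcal B:\,j\in B}U_j(T\setminus B),\qquad A_\lambda=\{j\in A:\underline U_j>\lambda\},\qquad n_\lambda=\max_{B\in\mathcal B}n_\lambda(B).$$

We have $\max_{B\in\mathcal B}Q_m(B)>\lambda$ exactly when $n_\lambda\ge m$. Therefore

$$\hat\theta(A)-\Theta(\mathcal B)=\frac1a\sum_{j\in A}\underline U_j-\frac1M\sum_{m=1}^M\max_{B\in\mathcal B}Q_m(B)=\int_0^1\Big\{\frac{|A_\lambda|}a-\frac{\min(n_\lambda,M)}M\Big\}\,d\lambda . \tag{4}$$

This is at most one, so we may assume $s<1-p$. Then $pe^s<1$. Define

$$\epsilon=e^s-1,\qquad\pi=\kappa\epsilon,\qquad\kappa_s=-\frac{\log(1-\pi)}s=\frac1s\log\frac{1-p}{1-pe^s}.$$

*Step 1: one event for all lists.* Let $\mu_D^\lambda$ be the distribution of the random set that contains each $k\notin D$ with $U_k(D)>\lambda$ independently with probability $\pi$, and no other sender. For this choice, the sum in Lemma 1 is

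$$\mathcal E_\lambda=\sum_{B\subseteq T}\epsilon^{|B|}\,e^{-s\kappa_sn_\lambda(B)}\,\mathbf 1\{U_j(T\setminus B)>\lambda\text{ for all }j\in B\}.$$

By Lemma 1 and Markov's inequality, $\int_0^1\mathcal E_\lambda\,d\lambda\le1/\gamma$ with probability at least $1-\gamma$. This event does not involve $A$ or $\mathcal B$. We work on it from now on.

*Step 2: a lower bound on the sum.* The indicator equals one for every $B\in\mathcal B$ with $B\subseteq A_\lambda$. Let $A^{(s)}$ keep each member of $A$ independently with probability $\epsilon/(1+\epsilon)=1-e^{-s}$. Then

$$\sum_{B\in\mathcal B,\ B\subseteq A_\lambda}\epsilon^{|B|}=e^{s|A_\lambda|}\Pr\{A^{(s)}\cap A_\lambda\in\mathcal B\}\ge e^{s|A_\lambda|}\rho_s(\mathcal B),$$

because $\mathcal B$ is closed under taking subsets. Put $w_\lambda=(|A_\lambda|-\kappa_sn_\lambda)_+$. It follows that $e^{sw_\lambda}\le1+\mathcal E_\lambda/\rho_s(\mathcal B)$. Jensen's inequality gives

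$$\int_0^1w_\lambda\,d\lambda\le\frac1s\log\Big(1+\frac1{\gamma\rho_s(\mathcal B)}\Big). \tag{5}$$

*Step 3: conclusion.* The function $s\mapsto s\kappa_s$ vanishes at zero and has the increasing derivative $pe^s/(1-pe^s)$. Hence $\kappa\le\kappa_s\le pe^s/(1-pe^s)$, and

$$0\le1-\frac\kappa{\kappa_s}\le\frac{1-e^{-s}}{1-p}\le\frac s{1-p}.$$

The integrand in (4) is nonpositive if $n_\lambda\ge M$. Otherwise, since $M\le a/\kappa$, it is at most

$$\frac{|A_\lambda|-\kappa n_\lambda}a=\frac\kappa{\kappa_s}\cdot\frac{|A_\lambda|-\kappa_sn_\lambda}a+\Big(1-\frac\kappa{\kappa_s}\Big)\frac{|A_\lambda|}a\le\frac{w_\lambda}a+\frac s{1-p}.$$

Integrate, and apply (5). ∎

*Proof of Corollary 2.* (a) Take $s=\min\{b/(2a),\sqrt{(1-p)\ell/a}\}$. The thinned list has expected size at most $sa\le b/2$, so $\rho_s\ge1/2$ by Markov's inequality. The error in Theorem 4 is then at most $s/(1-p)+\ell/(sa)$, which gives the claim.

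(b) Take $s=\sqrt{(1-p)\ell/a}$, and let $\mathcal B$ contain all subsets of $A$. Then $\rho_s=1$, and Example 4 identifies $\Theta(\mathcal B)$.

(c) Put $r=\sqrt{n\ell/a}$. The estimator exceeds the left side by at most one, so we may assume $r\le1$. Take $s=r/n$ and $b'=\lceil2sa\rceil$. Let $\mathcal B$ consist of the subsets of size at most $b'$ with at most one member per cluster. Its gain is the left side of (c).

If cluster $k$ contains $a_k$ members of the list, the thinned list keeps at most one of them with probability

$$e^{-sa_k}\{1+a_k(e^s-1)\}\ge e^{-sa_k}(1+sa_k)\ge e^{-s^2a_k^2/2}.$$

The product over clusters is at least $e^{-s^2an/2}=e^{-\ell/2}$. Conditionally on these events, the expected size of the thinned list is still at most $sa$. Hence $\rho_s\ge e^{-\ell/2}/2$, and the logarithm in Theorem 4 is at most $3\ell/2$.

A coalition changes at most $J=b'n$ untreated values. Thus $Q_m(B)\le Q_{m-J}(\emptyset)$, where $Q_m(\emptyset)=1$ for $m\le0$. Telescoping gives $d(\mathcal B)\le J/M$. Since $M\ge a/(2\kappa)$ and $n/a\le r$, this is at most $6\kappa r$. The total error is at most

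$$r\Big(\frac1{1-p}+\frac32+6\kappa\Big)\le\frac{7r}{1-p}.\qquad∎$$

### B.2 Optimality

**Lemma 2.** If $W$ is binomial with mean $\mu$ and $c>0$, then $\mathbb E|\min(1,W/c)-\min(1,\mu/c)|\le2/\sqrt c$.

*Proof.* The map $x\mapsto\min(1,x^2)$ is 2-Lipschitz. For $\mu>0$ we have $\mathbb E|\sqrt W-\sqrt\mu|\le\mathbb E|W-\mu|/\sqrt\mu\le1$. The case $\mu=0$ is trivial. ∎

*Proof of Theorem 5.* Chebyshev's inequality gives $\mathbb P(|T|<a)\le4/(pN)\le2/a$. Since $M\ge a/(2\kappa)$ and $\kappa\le a$, we also have $2/\sqrt a+2/\sqrt M+\kappa/a\le e_a$.

(a) Let the $V_j$ be independent and uniform on $(0,1)$. Set $U_j(\mathbf z)=F_{z_j}^{-1}(V_j)$ and $v_j=F_0^{-1}(V_j)$. Because $F_1$ is continuous, $A^*$ almost surely consists of the $a$ treated senders with the largest $V_j$.

Condition on the $V_j$. Among the $m_\lambda$ senders with $v_j>\lambda$, let $t_\lambda$ be the number treated. By (4),

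$$\hat\theta(A^*)-\Theta_b(A^*)=\int_0^1\Big\{\min\Big(1,\frac{t_\lambda}a\Big)-\min\Big(1,\frac{m_\lambda-t_\lambda}M\Big)\Big\}\,d\lambda .$$

Both counts are binomial. By Lemma 2, replacing them by their means costs at most $2/\sqrt a+2/\sqrt M$ in expected absolute value. The resulting two minima differ by at most $1-\kappa M/a\le\kappa/a$. This proves (a).

(b) Put $r_0=a/(4pN)\le1/8$ and $r_1=(1+\delta)r_0\le1/4$. Let $q_{\mathbf z}$ be the distribution on $\{0,1\}^N$ with independent coordinates of means $r_{z_j}$. Let $\mathbb P_1$ be the data distribution under which $\mathbf U(\mathbf Z)$ has conditional distribution $q_{\mathbf Z}$.

Let $N_1$ and $N_0$ count the treated and the untreated senders with $U_j(\mathbf Z)=1$. Then

$$\hat\theta(A^*)=\min(1,N_1/a)-\min(1,N_0/M).$$

The two counts are binomial with means $(1+\delta)a/4$ and $a/(4\kappa)$. Also $0\le a/(4\kappa M)-1/4\le\kappa/(2a)$. Lemma 2 now gives the first claim. For the second claim, at least one of two cases applies.

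*Case 1: $\delta^2\le\log(1/\gamma)/a$.* Consider the random schedule in which the $U_j$ are independent Bernoulli variables with mean $r_0$ that do not depend on $\mathbf z$. All coalition effects vanish, so a valid method reports $\hat L>0$ with probability at most $\gamma$. The likelihood ratio of $\mathbb P_1$ to this data distribution has second moment

$$\Big(1+\frac{p\delta^2r_0}{1-r_0}\Big)^N\le e^{a\delta^2/3}\le\gamma^{-1/3}.$$

The Cauchy–Schwarz inequality gives $\mathbb P_1(\hat L>0)\le\gamma^{1/3}$.

*Case 2: $\delta\le\log(1/\gamma)/(2b)$.* Draw independent standard exponential variables $\xi_{\mathbf u}$ for $\mathbf u\in\{0,1\}^N$, and set

$$\mathbf U(\mathbf z)=\arg\min_{\mathbf u}\ \xi_{\mathbf u}/q_{\mathbf z}(\mathbf u).$$

Then $\mathbf U(\mathbf z)$ has distribution $q_{\mathbf z}$, so the data have distribution $\mathbb P_1$. Let

$$\Gamma=\frac{r_1(1-r_0)}{r_0(1-r_1)}=1+\frac\delta{1-r_1}\le1+\frac{4\delta}3,$$

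so that $\Gamma^b\le\gamma^{-2/3}$. If $\mathbf z'$ differs from $\mathbf z$ in at most $b$ places, the largest and smallest values of $q_{\mathbf z'}/q_{\mathbf z}$ have ratio at most $\Gamma^b$.

Fix $\mathbf z$ and $\mathbf u$. Consider the event that

$$\xi_{\mathbf v}/q_{\mathbf z}(\mathbf v)>\Gamma^b\,\xi_{\mathbf u}/q_{\mathbf z}(\mathbf u)\qquad\text{for all }\mathbf v\ne\mathbf u .$$

On this event, $\mathbf U(\mathbf z')=\mathbf u$ for all such $\mathbf z'$, including $\mathbf z$ itself. Its probability is

$$\frac{\Gamma^{-b}q_{\mathbf z}(\mathbf u)}{\Gamma^{-b}q_{\mathbf z}(\mathbf u)+1-q_{\mathbf z}(\mathbf u)}\ge\Gamma^{-b}q_{\mathbf z}(\mathbf u).$$

Thus, conditionally on any data, $\Theta_b(A)=0$ for every list with probability at least $\Gamma^{-b}$. Validity gives $\gamma\ge\Gamma^{-b}\,\mathbb P_1(\hat L>0)$, so $\mathbb P_1(\hat L>0)\le\gamma^{1/3}$.

(c) Choose $\gamma_0\le1/64$ and $a_0\ge8$ so that $\log(1/\gamma_0)$ and $a_0$ both exceed $\{32(2+4\sqrt\kappa)\}^2$. Then $\delta>32e_a$. By (b) and Markov's inequality, the event that $|T|\ge a$ and $\hat\theta(A^*)>\delta/8$ has $\mathbb P_1$-probability at least $1/2$. A method with the stated property would report $\hat L>0$ on this event. This contradicts (b), because $\gamma^{1/3}\le1/4$. ∎

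## References

Alweiss, R., Lovett, S., Wu, K., and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194.

Angel, O. and Spinka, Y. (2019). Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.

Basse, G. W. and Airoldi, E. M. (2018). Limitations of design-based causal inference and A/B testing under arbitrary and network interference. *Sociological Methodology*, 48.

Choi, D. (2017). Estimation of monotone treatment effects in network experiments. *Journal of the American Statistical Association*, 112.

Choi, D. (2021). New estimands for experiments with strong interference. arXiv:2107.00248.

Choi, D. (2024). Agnostic characterization of interference in randomized experiments. arXiv:2410.13142.

Csiszár, I. and Körner, J. (2011). *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd edition. Cambridge University Press.

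Duan, B., Wasserman, L., and Ramdas, A. (2021). Interactive identification of individuals with positive treatment effect while controlling false discoveries. arXiv:2102.10778.

Fang, F. and Forastiere, L. (2025). Design-based weighted regression estimators for average and conditional spillover effects. arXiv preprint.

Fisher, M. L., Nemhauser, G. L., and Wolsey, L. A. (1978). An analysis of approximations for maximizing submodular set functions—II. *Mathematical Programming Study*, 8.

Gossner, O., Hernández, P., and Neyman, A. (2006). Optimal use of communication resources. *Econometrica*, 74.

Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. *Econometrica*, 63.

Hu, Y., Li, S., and Wager, S. (2022). Average direct and indirect causal effects under interference. *Biometrika*, 109.

Kandiros, V., Harshaw, C., and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

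Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Annals of Statistics*, 48.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies*, 76.

Lee, Y., Buchanan, A. L., Ogburn, E. L., et al. (2023). Finding influential subjects in a network using a causal framework. *Biometrics*, 79.

Li, C. T. and Anantharam, V. (2021). A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Transactions on Information Theory*, 67.

Park, J. and Pham, H. T. (2024). A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society*, 37.

Rosenbaum, P. R. (2007). Interference between units in randomized experiments. *Journal of the American Statistical Association*, 102.

Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Transactions on Information Theory*, 66.

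Sävje, F., Aronow, P. M., and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. *Annals of Statistics*, 49.

Yanagi, T. (2026). Selective randomization inference for interference. arXiv:2611.02443.
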